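# Optimal Rates for the Nonparametric Evaluation of Noisy ICA Solutions

Claude

*Autonomous unpublished manuscript*

## Abstract

Independent Component Analysis (ICA) with additive Gaussian noise can be fitted by many algorithms, and none is best for every source distribution. Kumar, Sarkar, Bickel and Bean proposed a characteristic-function score for choosing among them. For $n$ subgaussian observations in dimension $k$, they bounded its sampling error by order $k^{3/2}\log(nk)/\sqrt n$, uniformly over a ball of demixing matrices. In this paper we show that the correct rate is $\sqrt{k/n}$. It holds uniformly over all demixing matrices, needs only bounded kurtosis of the sources, and does not depend on the mixing matrix or the noise. No estimator of the score does better. For every fixed distribution with finite variance, we determine the order of the expected error up to an additive $O(n^{-1/2})$. It is root-$n$ exactly when fourth moments exist. We also show that the normalized score is comparable to the Amari error. Finally, we prove that selection by the score satisfies a root-$n$ oracle inequality under finite variance alone, even when the score itself converges more slowly.

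## 1 Introduction

ICA models a multivariate signal as a linear mixture of independent sources [2]. In the noisy version, one observes $n$ independent copies of
$$x=Bz+g. \tag{1}$$
Here $k\ge2$ and $B\in\mathbb R^{k\times k}$ is invertible. The coordinates of $z$ are independent and centered, with variances $a_l\in(0,\infty)$. The noise $g\sim N(0,\Sigma)$ is independent of $z$. The matrices $B$ and $\Sigma$ and the source laws are unknown.

Algorithms for this model use cumulants or derivatives of the log characteristic function [8, 9, 10], and their accuracy varies with the sources. Kumar, Sarkar, Bickel and Bean [1] introduced a score that evaluates a proposed demixing matrix without knowing $\Sigma$. Their Meta algorithm returns the candidate with the smallest score. Two theorems support it: among invertible matrices only the true demixers have score zero, and for subgaussian data the empirical score converges uniformly.

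These theorems leave three questions open. What is the true rate of convergence? Which moments does it require? How accurate is the selected matrix? We address all three for the same score.

Section 2 fixes notation and reviews earlier work. Section 3 states the results and explains the main ideas. All proofs are in the Appendix.

## 2 Background and overview

**Notation:** Throughout, $P$ is the law of a centered vector $x\in\mathbb R^k$ with finite, nonsingular covariance $S$ and characteristic function $\phi$. We assume (1) only where stated. The sample $x_1,\dots,x_n$ has empirical law $\hat P$ and empirical characteristic function $\hat\phi$, and $\hat S=n^{-1}\sum_i x_ix_i^T$. The symbol $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm. The $\epsilon_i$ are independent random signs, and $\mathbb E_t$ averages over $t\sim N(0,I_k)$. Constants $c,C$ are positive and universal, while $c_P,C_P$ may depend on $P$, and hence on $k$.

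**The score:** Let $F\in\mathbb R^{k\times k}$ have rows $f_j^T$, and put $\Gamma=FSF^T$. The score of [1] is $\Delta(t,F|P)=|H(t,F)|$, where
$$H(t,F)=\underbrace{\phi(F^Tt)\,e^{-t^T\operatorname{diag}(\Gamma)t/2}}_{\text{Joint}}-\underbrace{\prod_{j=1}^k\phi(t_jf_j)\;e^{-t^T\Gamma t/2}}_{\text{Product}}. \tag{2}$$
Its average is $\bar\Delta(F|P)=\mathbb E_t\Delta(t,F|P)$. The empirical versions use $\hat\phi$ and $\hat S$. We measure the sampling error by
$$\mathcal E_n^\circ=\sup_{\|F\|\le1}\big|\bar\Delta(F|\hat P)-\bar\Delta(F|P)\big|,\qquad \mathcal E_n=\sup_{F\in\mathbb R^{k\times k}}\mathbb E_t\big|\Delta(t,F|\hat P)-\Delta(t,F|P)\big|.$$
Clearly $\mathcal E_n^\circ\le\mathcal E_n$.

**Identifiability:** With non-Gaussian sources, $B$ is determined up to the order and scale of its columns. This is part of the Darmois–Skitovich theory [6]; Forré [7] gives a recent account that includes Gaussian noise. Theorem 1 of [1] expresses this fact through the zeros of $\Delta$ among invertible matrices. It does not say what a small positive score implies.

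**Characteristic-function methods:** The score corrects the noiseless criterion of Eriksson and Koivunen [3]. Chen and Bickel [4] studied the root-$n$ consistency of that criterion and showed that prewhitening can remain valid with heavy tails. Starck [5] derived an optimally weighted version. These analyses are in fixed dimension and do not correct for Gaussian noise of fixed size.

**Uniform convergence:** The best bound we know for (2) is Theorem 2 of [1]. For subgaussian($\sigma$) data, it states that
$$\mathcal E_n^\circ=O_P\left(\sqrt{\frac{k^2\|S\|\max(k,\sigma^4\|S\|)\log^2(nC_k)}{n}}\right),\qquad C_k=\max(1,k\log(n)\operatorname{Tr}S). \tag{3}$$

Related results concern other criteria. In noiseless ICA with $8+\varepsilon$ moments, Auddy and Yuan [11] show that the sample kurtosis is not uniformly consistent when $n\lesssim k^2$. They reach the rate $\sqrt{k/n}$ by replacing it with a robust estimator. Laplante, Ambroise and Humbert [12] obtain the rate $n^{-1/4}$, up to logarithms, for a Wasserstein criterion under more than four moments. Ni and Huo [13] give uniform bounds for kernel two-sample statistics.

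**Our contributions:**

1) We make Theorem 1 of [1] quantitative: the normalized score is bounded above and below by multiples of the demixing error.

2) We replace (3) by the minimax rate $\sqrt{k/n}$, and identify four moments as the exact threshold for root-$n$ uniform convergence in mean.

3) We prove an oracle inequality for the normalized Meta algorithm that needs only finite variance.

## 3 Main contributions

### 3.1 Independence score and demixing error

For every $F$ we have $\bar\Delta(\lambda F|P)\to0$ as $\lambda\to0$. Candidates must therefore be normalized before they are compared. Let $\mathcal F$ be the set of all $k\times k$ matrices with rows of unit length, including singular ones. Let $\mathcal F_*$ be the finite set of $F\in\mathcal F$ for which $FB$ is a scaled permutation matrix, and put
$$d(F)=\min_{F_*\in\mathcal F_*}\|F-F_*\|_F.$$

**Theorem 1.** *Assume model (1).*

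*(a) For any $F\in\mathbb R^{k\times k}$, we have $\bar\Delta(F|P)=0$ if and only if each column of $FB$ that belongs to a non-Gaussian source has at most one nonzero entry.*

*(b) If no source is Gaussian, then*
$$c_P\,d(F)\le\bar\Delta(F|P)\le C_P\,d(F)\qquad\text{for all }F\in\mathcal F.$$

Part (a) uses the classical finite-difference method [6]. Since it covers singular matrices, part (b) needs no bound on the condition number of $F$.

**Remark 1 (Amari error).** Let $F\in\mathcal F$ be invertible and let $W=FF_*^{-1}$ with $F_*\in\mathcal F_*$. The Amari error used in [1] is
$$\eta=\frac1k\sum_{j,l}\left(\frac{|W_{jl}|}{\max_r|W_{jr}|}+\frac{|W_{jl}|}{\max_r|W_{rl}|}\right)-2.$$
It is comparable to $d(F)$, with constants depending on $B$. Indeed, both are bounded, and $\eta=O(d(F))$ when $d(F)$ is small. Conversely, the rows of $W$ have norms bounded above and below. If $\eta$ is small, each row has one dominant entry and its other entries are $O(\eta)$. Two dominant entries cannot share a column, and the unit rows of $F$ force each of them to be $\pm1+O(\eta)$. Theorem 1 thus explains the relation between score and Amari error seen in Figure 1 of [1].

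### 3.2 Uniform convergence

Our main bound involves two quantities, both invariant under invertible linear maps:
$$\rho_n=\mathbb E\big\|S^{-1/2}\hat SS^{-1/2}-I\big\|,\qquad L=\sup_{u\ne0}\frac{\sqrt{u^TSu}}{\mathbb E|u^Tx|}.$$
For every $P$, compactness gives $L<\infty$, and the law of large numbers gives $\rho_n\to0$.

**Theorem 2.** *For every $P$ with finite variance and every $n\ge1$,*
$$\mathbb E\,\mathcal E_n\le C\min\left\{L^2\Big(\rho_n+\sqrt{k/n}\Big),\ \ \rho_n+\frac{k}{\sqrt n}\right\}.$$

**Corollary 2.1.** *Let $n\ge k$.*

*(a) In model (1), suppose $\mathbb Ez_l^4\le\mu a_l^2$ for all $l$, where $\mu\ge3$. Then, for every $B$ and $\Sigma$,*
$$\mathbb E\,\mathcal E_n\le C\mu^{3/2}\sqrt{k/n}.$$

*(b) If $P$ satisfies $\|u^Tx\|_{\psi_2}\le\sigma\sqrt{u^TSu}$ for all $u$, then $\mathbb E\,\mathcal E_n\le C\sigma^6\sqrt{k/n}$.*

When $\sigma$ and $\|S\|$ are of order one, this improves (3) by a factor $k\log(nk)$. The sufficient sample size falls from $k^3$, times logarithms, to $k$. The constraint on $\|F\|$ and the dependence on $\|S\|$ both disappear.

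The main difficulty is the Product term, where adding the errors of the $k$ factors loses a power of $k$. We instead regard the product as a tensor in a Hilbert space and split its error into an angle and a length. The angular errors add in squares. The length errors add linearly, but they are of second order in $\|f_j\|$. A contraction inequality that is uniform over truncation levels compares them with the error of $\hat S$, at all scales at once.

### 3.3 Optimality

**Theorem 3.** *(a) Let $\mathcal P_k$ consist of the models (1) with $B$ orthogonal, $\Sigma=I$, and $z$ uniform on $\{-1,1\}^k$. For $n\ge k$, every estimator $\hat T$ of the function $\bar\Delta(\cdot|P)$ satisfies*
$$\sup_{P\in\mathcal P_k}\mathbb E\sup_{\|F\|\le1}\big|\hat T(F)-\bar\Delta(F|P)\big|\ge c\sqrt{k/n}.$$

*(b) For every $P$ with finite variance and every $n\ge1$,*
$$c_P\,\rho_n-C_Pn^{-1/2}\le\mathbb E\,\mathcal E_n^\circ\le\mathbb E\,\mathcal E_n\le C_P(\rho_n+n^{-1/2}).$$
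*Moreover, $\mathbb E\,\mathcal E_n^\circ=O(n^{-1/2})$ if and only if $\mathbb E\|x\|^4<\infty$.*

The laws in $\mathcal P_k$ have $S=2I$ and a universal subgaussian constant. Hence $\sqrt{k/n}$ is the minimax rate in the setting of (3), and also in that of Corollary 2.1(a). Remark 1 of [1] suggests that concentration of $\hat S$ can replace subgaussianity. Part (b) shows that it is also necessary, for each individual distribution.

### 3.4 Meta algorithm

Let $\mathcal L\subset\mathcal F$ be a nonempty closed set of candidates, such as the outputs of several ICA algorithms with their rows normalized. It may depend on the sample in any way. The Meta algorithm returns
$$\hat F\in\operatorname*{arg\,min}_{F\in\mathcal L}\bar\Delta(F|\hat P).$$
By Theorem 3(b), a bound on $\mathbb E\,\mathcal E_n$ cannot give a root-$n$ guarantee without fourth moments. A bound on the relative error can.

**Theorem 4.** *Fix a model (1) with no Gaussian source. There are nonnegative random variables $\eta_n=o_P(1)$ and $r_n=O_P(n^{-1/2})$ such that*
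$$\big|\bar\Delta(F|\hat P)-\bar\Delta(F|P)\big|\le\eta_n\bar\Delta(F|P)+r_n\qquad\text{for all }F\in\mathcal F.$$
*On the event $\eta_n\le1/2$, simultaneously for all $\mathcal L$,*
$$\bar\Delta(\hat F|P)\le(1+4\eta_n)\min_{F\in\mathcal L}\bar\Delta(F|P)+4r_n,\qquad d(\hat F)\le C_P\Big(\min_{F\in\mathcal L}d(F)+r_n\Big).$$

In particular, $\hat F$ is root-$n$ consistent whenever one candidate is. The reason is that the only slowly converging part of $\hat S$ comes from the source variances, and this part cancels from the score at a true demixer. Chen and Bickel [4] found a related effect for prewhitening in the noiseless model.

**Remark 2 (Dependence on dimension).** Theorem 2, Corollary 2.1 and Theorem 3(a) are explicit in $k$. Theorems 1(b), 3(b) and 4 concern a fixed distribution. The lower constant in Theorem 1(b) cannot be dimension-free: if $S=I$ and $F$ is orthogonal, then (2) gives $\bar\Delta(F|P)\le2^{1-k/2}$.

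## 4 Conclusion

Under bounded kurtosis, the independence score of [1] converges uniformly at the optimal rate $\sqrt{k/n}$. With heavier tails, its expected error follows that of the sample covariance. The normalized score is comparable to the demixing error, and selecting by it preserves root-$n$ accuracy under finite variance alone. We do not know whether the factor $L^2$ in Theorem 2 can be removed.

# Appendix

Sections A.1 to A.4 prove Theorems 1 to 4 in order. Section A.2 also proves Corollary 2.1.

## A.1 Independence score and demixing error

Let $M=FB$ have columns $m_l$. Near the origin define
$$\psi_l(s)=\log\mathbb Ee^{isz_l}+a_ls^2/2.$$
This function is $C^2$, and $\psi_l(0)=\psi_l'(0)=\psi_l''(0)=0$. Since $\phi(u)=\exp\big(\sum_l\psi_l((B^Tu)_l)-u^TSu/2\big)$, we have
$$H(t,F)=\text{Product}\cdot\big(e^{R(t)}-1\big),\qquad R(t)=\sum_l\Big[\psi_l(m_l^Tt)-\sum_j\psi_l(M_{jl}t_j)\Big]. \tag{A.1}$$
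This holds, with $\text{Product}\ne0$, whenever all arguments of the $\psi_l$ lie in an interval around $0$ on which the source characteristic functions do not vanish.

We use three classical facts; see [6, 7].

- **Cramér:** if a sum of independent variables is Gaussian, then so is each summand.
- **Marcinkiewicz:** if a characteristic function is the exponential of a polynomial near $0$, then the law is Gaussian.
- **Fréchet:** a continuous function whose $q$-th differences vanish near $0$ for all small steps is a polynomial near $0$.

**Proof of Theorem 1(a).** Suppose the column condition holds. Then $Fx=w+g'$, where $w$ has independent coordinates and $g'$ is an independent Gaussian vector with some covariance $\Sigma'$. Both terms of (2) equal
$$\mathbb Ee^{it^Tw}\,\exp\big(-t^T(\operatorname{cov}w+\Sigma'+\operatorname{diag}\Sigma')t/2\big),$$
so the score is zero.

Conversely, let $\bar\Delta(F|P)=0$. Then $H\equiv0$ by continuity, so $R=0$ near the origin. Suppose a non-Gaussian source has a column $m$ with two nonzero entries. Write the nonzero columns parallel to $m$ as $m_l=\lambda_lm$ for $l\in J$, and set $G(s)=\sum_{l\in J}\psi_l(\lambda_ls)$.

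By (A.1), $G(m^Tt)$ is locally a finite sum of functions of $v_1^Tt,\dots,v_q^Tt$. Each $v_r$ is a coordinate vector or another nonzero column, so none is parallel to $m$. Choose $h_r\perp v_r$ with $m^Th_r=1$. Taking successive differences with steps $\eta h_1,\dots,\eta h_q$ removes all these functions. Hence the $q$-th difference of $G$ with step $\eta$ vanishes near $0$ for all small $\eta$.

By the theorems of Fréchet and Marcinkiewicz, $\sum_{l\in J}\lambda_lz_l$ is Gaussian. This contradicts Cramér's theorem. ∎

**Proof of Theorem 1(b).** If $F\in\mathcal F$, then all $k$ rows of $FB$ are nonzero. By (a), the zero set of $\bar\Delta$ in $\mathcal F$ is therefore $\mathcal F_*$. The function $H$ is $C^1$ in $F$, with gradient at most $C_P(1+\|t\|^2)$ on a bounded convex neighborhood of $\mathcal F$. This gives the upper bound.

By compactness, it remains to prove the lower bound near each $F_*\in\mathcal F_*$. Relabel and rescale the sources so that $F_*B=I$, and write $F=(I+E)F_*$. Dominated convergence gives
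$$\bar\Delta(F|P)=N(E)+o(\|E\|_F),\qquad N(E)=\mathbb E_t\big|\partial_FH(t,F_*)[EF_*]\big|.$$
The function $N$ is a seminorm, and by (a) it vanishes on diagonal matrices. For small $t$, differentiating (A.1) gives
$$\partial_FH(t,F_*)[EF_*]=\text{Product}\cdot\sum_{j\ne l}E_{jl}t_j\psi_l'(t_l).$$

Suppose $N(E)=0$. Taking $t$ supported on $\{j,l\}$ yields $E_{jl}t_j\psi_l'(t_l)+E_{lj}t_l\psi_j'(t_j)=0$. Divide by $t_j$ and let $t_j\to0$. Since $\psi_j''(0)=0$, we get $E_{jl}\psi_l'(t_l)=0$ for all small $t_l$. As $z_l$ is not Gaussian, $E_{jl}=0$. So the kernel of $N$ consists exactly of the diagonal matrices, and
$$N(E)\ge c_P\|E-\operatorname{diag}E\|_F.$$

Finally, the rows of $F$ and $F_*$ have unit length, so $|E_{jj}|\le\sum_{l\ne j}|E_{jl}|$ for small $E$. Thus $N(E)\ge c_P\|E\|_F$, and the lower bound follows. ∎

## A.2 Uniform convergence

### A.2.1 Preliminaries

We use symmetrization, the contraction principle, Khintchine's and Bernstein's inequalities, and volumetric nets in their standard forms [14, 15]. We also use the following results.

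**(P1) Chaining** [14, Theorem 2.2.4]. Let $p\in\{1,2\}$. Suppose the increments of a separable process have Orlicz $\psi_p$-norm bounded by a metric with diameter $D$ and covering numbers $N(\delta)$. Then the supremum of the increments has $\psi_p$-norm at most $C\int_0^D\log^{1/p}(1+N(\delta))\,d\delta$. We apply this with the bounds $\|\epsilon^Tv\|_{\psi_2}\le C\|v\|$ and $\|\epsilon^TA\epsilon-\operatorname{Tr}A\|_{\psi_1}\le C\|A\|_F$. The latter follows from the Hanson–Wright inequality.

**(P2) Entropy** [14, Theorem 2.6.7, Lemmas 2.6.15 and 2.6.18]. Let $h:\mathbb R\to[-1,1]$ be monotone. For any probability measure $Q$ and $0<\delta<1$, the class $\{y\mapsto h(f^Ty):f\in\mathbb R^k\}$ has an $L^2(Q)$ $\delta$-net of size at most $(C/\delta)^{Ck}$.

**(P3) Bernoulli theorem** [16, Theorem 1.1], combined with the majorizing measure theorem [17]. Let $T\subset\mathbb R^n$ be finite, and put $b=\mathbb E\sup_{v\in T}\epsilon^Tv$. Then $T\subset T_1+T_2$ for finite sets with $\sup_{v\in T_1}\|v\|_1\le Cb$ and $\gamma_2(T_2)\le Cb$. Here $\gamma_2(T_2)$ is the infimum of $\sup_v\sum_{m\ge0}2^{m/2}\operatorname{diam}A_m(v)$ over nested partitions of $T_2$ with one cell at level $0$ and at most $2^{2^m}$ cells at level $m$. The cell containing $v$ is $A_m(v)$.

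**(P4) Random matrices** [18]. If $A$ has independent centered entries, then
$$\mathbb E\|A\|\le C\Big[\max_i\Big(\sum_j\mathbb EA_{ij}^2\Big)^{1/2}+\max_j\Big(\sum_i\mathbb EA_{ij}^2\Big)^{1/2}+\Big(\sum_{i,j}\mathbb EA_{ij}^4\Big)^{1/4}\Big].$$

### A.2.2 Proof of Theorem 2

Replacing $(x,F)$ by $(S^{-1/2}x,FS^{1/2})$ changes neither score, so assume $S=I$. Since $\mathcal E_n\le2$, we may also assume $\rho_n\le1$.

Let $\mathcal H$ be the complex space $L^2(N(0,1))$. For $f\in\mathbb R^k$, define $p_f,\hat p_f\in\mathcal H$ by $p_f(s)=\phi(sf)$ and $\hat p_f(s)=\hat\phi(sf)$. Put $\omega(f)=\max\{k^{-1/2},\min(1,\|f\|)\}$ and
$$Z_1=\sup_u\frac{|\hat\phi(u)-\phi(u)|}{1+\|u\|^2},\qquad Z_2=\sup_{f\ne0}\frac{\big|(\hat P-P)e^{-(f^Tx)^2/2}\big|}{\|f\|^2},\qquad Z_3=\sup_f\frac{\|\hat p_f-p_f\|_{\mathcal H}}{\omega(f)}.$$
Lemmas A.1, A.3 and A.4 below show that
$$\mathbb EZ_1+\mathbb EZ_3\le C\sqrt{k/n},\qquad\mathbb EZ_2\le C(\rho_n+n^{-1/2}). \tag{A.2}$$
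Fix $F$. The next four steps are deterministic.

**Step 1: the covariance.** Let $\delta=\|\hat S-I\|$. Let $q$ be either $t^T\Gamma t$ or $t^T\operatorname{diag}(\Gamma)t$, and let $\hat q\ge0$ be its empirical version. Then $|\hat q-q|\le\delta q$, which implies
$$|e^{-\hat q/2}-e^{-q/2}|\le2\delta.$$
This follows from the mean value theorem if $\delta\le1/2$, and is trivial otherwise. Consequently
$$\mathbb E_t|\Delta(t,F|\hat P)-\Delta(t,F|P)|\le4\delta+U+V, \tag{A.3}$$
where
$$U=\mathbb E_t\Big[|\hat\phi-\phi|(F^Tt)\,e^{-t^T\operatorname{diag}(\Gamma)t/2}\Big],\qquad V=\mathbb E_t\Big[\Big|\prod_j\hat p_{f_j}(t_j)-\prod_jp_{f_j}(t_j)\Big|\,e^{-t^T\Gamma t/2}\Big].$$

**Step 2: the Joint term.** Put $\tau=\sum_j\Gamma_{jj}/(1+\Gamma_{jj})$. Gaussian integration and the inequality $\log(1+y)\ge y/(1+y)$ give
$$U\le Z_1(1+\tau)\prod_j(1+\Gamma_{jj})^{-1/2}\le Z_1(1+\tau)e^{-\tau/2}\le2Z_1.$$

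**Step 3: a bound on the Product term without $L$.** Write $\omega_j=\omega(f_j)$. The weight $e^{-t^T\Gamma t/2}$ turns the law of $t$ into $\det(I+\Gamma)^{-1/2}N(0,(I+\Gamma)^{-1})$. Under the new Gaussian law, $t_j$ has standard deviation $s_j\le1$. The mean error of the $j$-th factor is thus at most $\|\hat p_{s_jf_j}-p_{s_jf_j}\|_{\mathcal H}\le Z_3\omega_j$.

All factors have modulus at most one, and $\det(I+\Gamma)\ge1+\operatorname{Tr}\Gamma\ge\sum_j\omega_j^2$. Hence
$$V\le Z_3\frac{\sum_j\omega_j}{(\sum_j\omega_j^2)^{1/2}}\le\sqrt k\,Z_3.$$

**Step 4: the sharp bound on the Product term.** Put $Z=2Z_2+3Z_3$ and $\kappa=1/(9L^2)$. We claim that
$$V\le CZ/\kappa. \tag{A.4}$$
Since $V\le2$, we may assume $Z\le\kappa/2$. Abbreviate $p_j=p_{f_j}$ and $\hat p_j=\hat p_{f_j}$, and set
$$\alpha_j=\|p_j\|_{\mathcal H}^2,\qquad\hat\alpha_j=\|\hat p_j\|_{\mathcal H}^2,\qquad\nu_j=\min(1,\|f_j\|^2),\qquad\nu=\sum_j\nu_j.$$
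Then $\omega_j^2\le\nu_j+1/k$, so $\sum_j\omega_j^2\le1+\nu$.

*Each factor contracts.* Write $f_j=rv$ with $\|v\|=1$. Let $y=v^T(x-x')$, where $x'$ is an independent copy of $x$. Then $\alpha_j=\mathbb Ee^{-r^2y^2/2}$ and $\mathbb Ey^2=2$. By the inequalities of Jensen and Cauchy–Schwarz,
$$L^{-2}\le(\mathbb E|y|)^2\le\mathbb E\min(1,y^2)\;\mathbb E\max(1,y^2)\le3\,\mathbb E\min(1,y^2).$$
Also $1-e^{-r^2y^2/2}\ge\frac13\min(1,r^2)\min(1,y^2)$. Using Jensen's inequality for the lower bound, we obtain
$$e^{-\|f_j\|^2}\le\alpha_j\le1-\kappa\nu_j. \tag{A.5}$$

*The error in its length is of second order.* We have
$$\hat\alpha_j-\alpha_j=2\operatorname{Re}\langle1,\hat p_j-p_j\rangle+2\operatorname{Re}\langle p_j-1,\hat p_j-p_j\rangle+\|\hat p_j-p_j\|_{\mathcal H}^2.$$
Here $\langle1,\hat p_j-p_j\rangle=(\hat P-P)e^{-(f_j^Tx)^2/2}$ and $\|p_j-1\|_{\mathcal H}\le\|f_j\|$.

If $\|f_j\|\le1$, it follows that $|\hat\alpha_j-\alpha_j|\le(2Z_2+2Z_3+Z_3^2)\omega_j^2$, and $\alpha_j\ge1/e$ by (A.5). If $\|f_j\|>1$, then $\omega_j=1$ and $|\sqrt{\hat\alpha_j}-\sqrt{\alpha_j}|\le Z_3$. In both cases,
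$$|\hat\alpha_j-\alpha_j|\le Z\omega_j^2,\qquad\big|\sqrt{\hat\alpha_j}-\sqrt{\alpha_j}\big|\le2Z\omega_j^2. \tag{A.6}$$
By (A.5), (A.6) and $Z\le\kappa/2$, we have $\max(\alpha_j,\hat\alpha_j)\le\exp(-\kappa\nu_j/2+1/(2k))$. Therefore, for every $j$,
$$\prod_{l\ne j}\max(\alpha_l,\hat\alpha_l)\le e^{1-\kappa\nu/2}. \tag{A.7}$$

*Length and angle.* The inner product $\langle p_j,\hat p_j\rangle$ is the integral of $e^{-(f_j^T(x-x'))^2/2}$ against $P\otimes\hat P$. So it is real and lies in $[0,\sqrt{\alpha_j\hat\alpha_j}]$. Drop the weight in $V$, apply Cauchy–Schwarz, and use the independence of the $t_j$:
$$V^2\le\Big(\prod_j\sqrt{\hat\alpha_j}-\prod_j\sqrt{\alpha_j}\Big)^2+2\Big(\prod_j\sqrt{\alpha_j\hat\alpha_j}-\prod_j\langle p_j,\hat p_j\rangle\Big).$$
Telescope both differences and bound the remaining factors by (A.7). For the first difference use (A.6). For the second use
$$2\big(\sqrt{\alpha_j\hat\alpha_j}-\langle p_j,\hat p_j\rangle\big)\le\|\hat p_j-p_j\|_{\mathcal H}^2\le Z^2\omega_j^2.$$
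The result is
$$V^2\le Z^2\big[4(1+\nu)^2+(1+\nu)\big]e^{1-\kappa\nu/2}\le CZ^2/\kappa^2,$$
which proves (A.4).

None of the final bounds in Steps 2–4 depends on $F$. Insert them in (A.3), take the supremum over $F$, and apply (A.2). ∎

**Lemma A.1.** *If $S=I$, then $\mathbb EZ_1\le C\sqrt{k/n}$.*

*Proof.* Symmetrization and contraction, applied to $\cos-1$ and $\sin$, give
$$\mathbb E\sup_{\|u\|\le r}|\hat\phi(u)-\phi(u)|\le\frac{Cr}{n}\,\mathbb E\Big\|\sum_i\epsilon_ix_i\Big\|\le Cr\sqrt{k/n}.$$
Sum over the unit ball and the shells $2^{l-1}<\|u\|\le2^l$, $l\ge1$, on which $1+\|u\|^2\ge4^{l-1}$. ∎

The next lemma places the truncation level inside the supremum. Its proof follows the chain-rule method of Maurer [19] and its Bernoulli version by Chu and Raginsky [20].

**Lemma A.2.** *For every bounded $T\subset\mathbb R^n$,*
$$\mathbb E\sup_{v\in T,\ \theta\ge0}\Big|\sum_i\epsilon_i\min(v_i,\theta)\Big|\le C\,\mathbb E\sup_{v\in T}\Big|\sum_i\epsilon_iv_i\Big|.$$

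*Proof.* Let $b$ be the expectation on the right. We may assume that $T$ is finite and contains $0$. Apply (P3). Since $\min(\cdot,\theta)$ is 1-Lipschitz, replacing $T$ by $T_2$ costs at most $Cb$.

As $0\in T_1+T_2$ and $\operatorname{diam}T_2\le Cb$, every point of $T_2$ has norm at most $Cb$. Choose a point in each partition cell. This gives maps $\pi_m$ on $T_2$ that take at most $2^{2^m}$ values, with $\pi_0=0$, $\pi_mv=v$ for large $m$, and
$$\sup_{v\in T_2}\sum_{m\ge1}2^{m/2}\|\pi_mv-\pi_{m-1}v\|\le Cb.$$

For two vectors $v,v'$, let $w_i(\theta)=\min(v_i,\theta)-\min(v_i',\theta)$ and $D=\|v-v'\|$. Each $w_i$ has a constant sign, and $|w_i|$ is nondecreasing and at most $|v_i-v_i'|$. Hence, for $\theta'\le\theta$,
$$\|w(\theta)-w(\theta')\|^2\le\|w(\theta)\|^2-\|w(\theta')\|^2.$$
Since $\|w\|^2$ takes values in $[0,D^2]$, the curve $w$ has covering numbers at most $1+D^2/\delta^2$. By (P1),
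$$\mathbb P\Big(\sup_\theta|\epsilon^Tw(\theta)|>CuD\Big)\le2e^{-u^2}.$$

Apply this, with $u2^{m/2}$ in place of $u$, to each of the at most $2^{2^{m+1}}$ pairs $(\pi_mv,\pi_{m-1}v)$, for all $m\ge1$. For $u\ge2$, the total failure probability is at most $Ce^{-u^2}$. Off this event, summing along the chain bounds the supremum over $T_2$ and $\theta$ by $Cub$. Integrating the tail finishes the proof. ∎

**Lemma A.3.** *If $S=I$, then $\mathbb EZ_2\le C(\rho_n+n^{-1/2})$.*

*Proof.* For $r>0$ and $y\ge0$,
$$\frac{1-e^{-r^2y/2}}{r^2}=\int_0^\infty\min(y,\theta)\,\frac{r^2}{4}e^{-r^2\theta/2}\,d\theta,$$
and the mixing measure has mass $1/2$. Symmetrize, and apply Lemma A.2 conditionally on the sample to $T=\{((v^Tx_i)^2)_{i\le n}:\|v\|=1\}$. This gives
$$\mathbb EZ_2\le\frac Cn\,\mathbb E\Big\|\sum_i\epsilon_ix_ix_i^T\Big\|\le\frac Cn\Big(\mathbb E\Big\|\sum_i\epsilon_i(x_ix_i^T-I)\Big\|+\sqrt n\Big).$$
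The summands $x_ix_i^T-I$ are centered, so the last expectation is at most $2n\rho_n$. ∎

The next proof chains a Rademacher chaos over a family of kernels, as in Ying and Campbell [21].

**Lemma A.4.** *If $S=I$, then $\mathbb EZ_3\le C\sqrt{k(1+\rho_n)/n}$.*

*Proof.* Let $\Phi_f(x)\in\mathcal H$ be the function $s\mapsto e^{isf^Tx}-1$. Then $\hat p_f-p_f=(\hat P-P)\Phi_f$, and
$$\|\Phi_f(x)\|_{\mathcal H}^2\le\min\{2,(f^Tx)^2\},\qquad\|\Phi_f(x)-\Phi_{f'}(x)\|_{\mathcal H}\le|(f-f')^Tx|. \tag{A.8}$$

Consider the pairs $(f,w)$ in which either $w=1$ and $f$ is arbitrary, or $w\in\{2^{-1},\dots,2^{-k}\}$ and $\|f\|\le w$. Every $f$ occurs in a pair with $w\le2\omega(f)$. To each pair associate the positive semidefinite matrix
$$K_{ij}=w^{-2}\operatorname{Re}\langle\Phi_f(x_i),\Phi_f(x_j)\rangle.$$
By symmetrization,
$$\mathbb EZ_3\le\frac4n\,\mathbb E\sup_K(\epsilon^TK\epsilon)^{1/2}. \tag{A.9}$$

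Condition on the sample and put $\Lambda=1+\|\hat S\|$. By (A.8), $\|K\|_F\le\operatorname{Tr}K\le2n\Lambda$. We now cover the family of matrices in Frobenius norm.

For fixed $w<1$, (A.8) and Cauchy–Schwarz give $\|K_{f,w}-K_{f',w}\|_F\le2n\Lambda\|f-f'\|/w$. So a net of the ball of radius $w$ suffices. For $w=1$,
$$K_{ij}=h(f^T(x_i-x_j))-h(f^Tx_i)-h(f^Tx_j)+1,\qquad h(s)=e^{-s^2/2}.$$
The function $h$ is a sum of two monotone functions bounded by one. So (P2) applies, with $Q$ the empirical law of the $x_i-x_j$ or of the $x_i$.

Altogether, for $0<\delta<1$, the family has a $\delta n\Lambda$-net of size at most $(k+1)(C/\delta)^{Ck}$. By (P1) with $p=1$ and the trace bound,
$$\mathbb E_\epsilon\sup_K\epsilon^TK\epsilon\le Cnk\Lambda.$$
Insert this in (A.9), and use Jensen's inequality and $\mathbb E\Lambda\le2+\rho_n$. ∎

### A.2.3 Proof of Corollary 2.1

If $\mathbb Ey^2=1$, Hölder's inequality gives $(\mathbb E|y|)^{-2}\le\mathbb Ey^4$. In case (b), this yields $L^2\le C\sigma^4$. Also $\rho_n\le C\sigma^2\sqrt{k/n}$ by [15, Theorem 4.7.1], so Theorem 2 gives the claim.

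In case (a), write $S^{-1/2}x=Q\xi$. The vector $\xi\in\mathbb R^{2k}$ consists of the standardized sources and $k$ independent standard normals, and $QQ^T=I$. For a unit vector $u$,
$$\mathbb E(u^T\xi)^4=3+\sum_ju_j^4(\mathbb E\xi_j^4-3)\le\mu,$$
so $L^2\le\mu$. The next lemma gives $\rho_n\le C\sqrt{\mu k/n}$, and Theorem 2 again gives the claim. ∎

The lemma is a bound of Bai–Yin type; compare [22], which treats general vectors with more than four moments. We include a proof by standard methods for completeness.

**Lemma A.5.** *Let $n\ge k$. Let $\Xi\in\mathbb R^{n\times2k}$ have independent centered entries with variance one and fourth moment at most $\mu$. Then $\mathbb E\|\Xi^T\Xi-nI\|\le C\sqrt{\mu nk}$.*

*Proof.* The diagonal part has expected Frobenius norm at most $\sqrt{2\mu nk}$. The off-diagonal part equals $4\,\mathbb E_J[P_J\Xi^T\Xi P_{J^c}]$, where $P_J$ projects onto a uniformly random subset $J$ of the coordinates. So it suffices to bound $\mathbb E\|X^TY\|$ for two disjoint blocks of columns $X,Y$. By conditional symmetrization, we may assume that their entries are symmetric.

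Put $K=(\mu n/k)^{1/4}$. Write $X=X'+X''$, where $X'$ keeps the entries of modulus at most $K$, and split $Y$ in the same way.

*Both factors large.* The entries of $X''$ and $Y''$ have variance at most $\mu/K^2$. By (P4), both matrices have expected norm at most $C(\mu nk)^{1/4}$. By independence, $\mathbb E\|X''^TY''\|\le C\sqrt{\mu nk}$.

*One factor large.* Given $X''$ and unit vectors $u,v$, the variable $u^TX''^TY'v$ is subgaussian with parameter $K\|X''\|$. A net argument gives
$$\mathbb E\|X''^TY'\|\le CK\sqrt k\,\mathbb E\|X''\|\le C\sqrt{\mu nk}.$$
The term $X'^TY''$ is bounded in the same way.

*Both factors small.* Let $\zeta$ be a row of $X'$ or $Y'$, let $\|u\|=1$, and let $p\ge2$. Khintchine's inequality gives
$$\mathbb E|u^T\zeta|^p\le p^{p/2}\,\mathbb E\Big(\sum_ju_j^2\zeta_j^2\Big)^{p/2}\le p^{p/2}K^{p-2}.$$
Thus $u^TX'^TY'v$ is a sum of $n$ independent centered variables whose $p$-th absolute moments are at most $p!\,e^pK^{2(p-2)}$. Bernstein's inequality and a net give $\mathbb E\|X'^TY'\|\le C(\sqrt{nk}+K^2k)\le C\sqrt{\mu nk}$. ∎

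## A.3 Optimality

### A.3.1 Proof of Theorem 3(a)

**The hypotheses.** Put $\delta=\frac1{200}\sqrt{k/n}$. Let $\mathcal V$ be a maximal $1/4$-separated subset of the unit ball of $e_1^\perp$, so that $|\mathcal V|\ge4^{k-1}$. For $v\in\mathcal V$, let $O_v$ be the planar rotation that takes $e_1$ to $\sqrt{1-\delta^2\|v\|^2}\,e_1+\delta v$. Let $P_v$ be the law of $O_vz+g$, and let $P_0$ be the law of $z+g$.

By convexity of relative entropy,
$$\mathrm{KL}(P_v\|P_0)\le\tfrac12\mathbb E\|(O_v-I)z\|^2=\tfrac12\|O_v-I\|_F^2\le2\delta^2.$$
By Fano's inequality, every test for $v$ has average error probability at least
$$1-\frac{2n\delta^2+\log2}{(k-1)\log4}\ge\frac13.$$
It therefore suffices to find, for each $v\ne v'$, a matrix with $\|F\|\le1$, $\bar\Delta(F|P_v)=0$ and $\bar\Delta(F|P_{v'})\ge c\delta$.

**The separating matrix.** Write
$$p=O_{v'}^TO_ve_1=\cos\theta\,e_1+\sin\theta\,y,$$
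where $y\perp e_1$ is a unit vector. Then $\delta/4\le\theta\le2\arcsin\delta\le0.02$. Put $q=-\sin\theta\,e_1+\cos\theta\,y$. Let $F$ have rows $(O_{v'}p)^T$ and $(O_{v'}q)^T$, followed by zero rows. Then $\|F\|=1$.

The first row of $FO_v$ is $e_1^T$, and the second is orthogonal to it. So $\bar\Delta(F|P_v)=0$ by Theorem 1(a).

**The score under $P_{v'}$.** Now the nonzero rows of $M=FO_{v'}$ are $p^T$ and $q^T$. Each source has $\psi(s)=\log\cos s+s^2/2$, so $\psi''=-\tan^2$. Let $U,U'$ be independent and uniform on $[0,1]$. For $|a|+|b|<\pi/2$,
$$\psi(a+b)-\psi(a)-\psi(b)=-ab\,\mathbb E\tan^2(aU+bU').$$
Take $t_1\in[0.9,1]$ and $t_2\in[0.01,0.02]$, and use this identity in (A.1) with $a=t_1p_l$ and $b=t_2q_l$. Put $A=t_1t_2\sin\theta\cos\theta$.

For $l=1$ we have $ab=-A$, and the expectation is at least $\operatorname{Var}(aU)=a^2/12\ge0.06$. For $l\ge2$ we have $ab=Ay_l^2$ and $|a|+|b|\le0.04$, so the expectation is at most $0.002$. Hence $R(t)\ge0.05A\ge c\delta$.

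Since $\cos s\ge e^{-s^2}$ for $|s|\le1$, the Product term is at least $e^{-5(t_1^2+t_2^2)/2}\ge e^{-3}$. So $\Delta(t,F|P_{v'})\ge c\delta$ on a set of $t$ whose Gaussian measure is a universal constant. ∎

### A.3.2 Proof of Theorem 3(b)

The upper bound is Theorem 2. If $\mathbb E\|x\|^4<\infty$, then $\rho_n=O(n^{-1/2})$ and the remaining claims follow. Assume from now on that $\mathbb E\|x\|^4=\infty$.

**Reduction to one direction.** The vectors $f$ with $\mathbb E(f^Tx)^4<\infty$ form a proper subspace, whose complement is dense. So we can choose finitely many $f$ in the complement such that the matrices $ff^T$ span the symmetric matrices. Scale them so that $f^TSf=1$, and put $\delta_n(f)=f^T\hat Sf-1$. By equivalence of norms, $\rho_n$ is comparable to $\sum_f\mathbb E|\delta_n(f)|$.

Fix one such $f$. Write $y=f^Tx$ and $\delta_n=\delta_n(f)$. Symmetrization and Khintchine's inequality give
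$$\sqrt n\,\mathbb E|\delta_n|\ge c\,\mathbb E\Big(\frac1n\sum_i(y_i^2-1)^2\Big)^{1/2}.$$
The right side tends to infinity, by the strong law and Fatou's lemma. Thus $\sqrt n\rho_n\to\infty$, and it remains to prove
$$\mathbb E\,\mathcal E_n^\circ\ge c_P\,\mathbb E|\delta_n|-C_Pn^{-1/2}. \tag{A.10}$$

Let $\chi$ be the characteristic function of $y$, and define
$$H_\delta(s_1,s_2)=\chi(s_1+s_2)e^{-(1+\delta)(s_1^2+s_2^2)/2}-\chi(s_1)\chi(s_2)e^{-(1+\delta)(s_1+s_2)^2/2}.$$
For $r\in(0,r_0)^2$, let $F_r$ have rows $r_1f^T$ and $r_2f^T$, followed by zero rows. Choose $r_0$ so that $\|F_r\|\le1$. Put $\Psi_r(\delta)=\mathbb E_t|H_\delta(r_1t_1,r_2t_2)|$. Then $\bar\Delta(F_r|P)=\Psi_r(0)$. Since $\mathbb E|\hat\phi(u)-\phi(u)|\le n^{-1/2}$ for every $u$,
$$\mathbb E\big|\bar\Delta(F_r|\hat P)-\Psi_r(\delta_n)\big|\le3n^{-1/2}. \tag{A.11}$$

**Some $\Psi_r$ has a nonzero left derivative at $0$.** Let $D(s_1,s_2)$ be the left derivative of $|H_\delta(s_1,s_2)|$ at $\delta=0$. It exists because the modulus has directional derivatives. The difference quotients are uniformly bounded for $\delta\in[-1/2,0)$. So the left derivative of $\Psi_r$ is $\mathbb E_tD(r_1t_1,r_2t_2)$.

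Suppose this vanishes for all $r\in(0,r_0)^2$. Complex conjugation shows that $D(-s_1,-s_2)=D(s_1,s_2)$. Uniqueness of the Laplace transform in the variables $s_1^2,s_2^2$ then gives
$$D(s_1,s_2)+D(s_1,-s_2)=0\quad\text{almost everywhere}. \tag{A.12}$$
The function $D$ is continuous on the open set where $H_0\ne0$. So (A.12) holds at every point where both $H_0(s_1,s_2)$ and $H_0(s_1,-s_2)$ are nonzero.

Put $\psi(s)=\log\chi(s)+s^2/2$ for small $s$. We have $H_\delta(s,0)=0$ and
$$\partial_{s_2}H_\delta(s,0)=e^{-(1+\delta)s^2/2}\chi(s)\big(\psi'(s)+\delta s\big).$$
Fix a small $s>0$ with $\psi'(s)\ne0$. Then $H_0(s,s_2)\ne0$ for small $s_2\ne0$, and at such points $D=\operatorname{Re}(\overline{H_0}\,\partial_\delta H_\delta|_{\delta=0})/|H_0|$. As $s_2\to0$ from either side,
$$\frac{D(s,s_2)}{|s_2|}\to e^{-s^2/2}|\chi(s)|\left(\frac{s\operatorname{Re}\psi'(s)}{|\psi'(s)|}-\frac{s^2}{2}|\psi'(s)|\right).$$
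By (A.12) this limit is zero, so
$$\operatorname{Re}\psi'(s)=\tfrac12s|\psi'(s)|^2.$$
The same identity is trivial where $\psi'(s)=0$.

Since $\psi'(s)=o(s)$, integration gives $\operatorname{Re}\psi(s)=o(s^4)$. Hence $|\chi(s)|^2=1-s^2+O(s^4)$. Let $Y$ be the difference of two independent copies of $y$. Then
$$\mathbb E\big[\cos(sY)-1+s^2Y^2/2\big]=O(s^4).$$
The integrand is nonnegative, so Fatou's lemma gives $\mathbb EY^4<\infty$. This implies $\mathbb Ey^4<\infty$, a contradiction.

**Conclusion.** There are therefore $r$ and $\delta_0\in(0,1)$ such that $|\Psi_r(\delta)-\Psi_r(0)|\ge c_P|\delta|$ for $-\delta_0\le\delta\le0$. Since $\mathbb E\delta_n=0$ and $\delta_n\ge-1$,
$$\mathbb E|\delta_n|\le2\,\mathbb E\big[|\delta_n|\mathbf 1\{-\delta_0\le\delta_n\le0\}\big]+2\,\mathbb P(\delta_n<-\delta_0).$$
The last probability is exponentially small in $n$. To see this, apply Hoeffding's inequality to a bounded truncation of $y^2$ whose mean exceeds $1-\delta_0/2$. Together with (A.11), this proves (A.10). ∎

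## A.4 Meta algorithm

**Proof of Theorem 4.** Let $\hat a_l$ be the sample mean of $z_l^2$, and put $\tilde S=B\operatorname{diag}(\hat a)B^T+\Sigma$. This matrix is used only in the analysis. By the law of large numbers, $\tilde S\to S$ in probability.

The entries of $\hat S-\tilde S$ are linear combinations of the sample means of $z_jz_l$ with $j\ne l$, of $z_jg_l$, and of $g_jg_l-\Sigma_{jl}$. These variables are centered and have finite variance; for the first two kinds this follows from independence. Hence $\|\hat S-\tilde S\|=O_P(n^{-1/2})$.

For a positive semidefinite matrix $A$, let $H(t,F;A)$ denote (2) with the true $\phi$ and with $\Gamma=FAF^T$. Lemma A.1, applied to the whitened data, gives $|\hat\phi(u)-\phi(u)|\le Z_1(1+u^TSu)$ with $Z_1=O_P(n^{-1/2})$. The set $\mathcal F$ is bounded, and $q\mapsto e^{-q/2}$ is Lipschitz on $[0,\infty)$. Telescoping the product therefore gives
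$$\sup_{F\in\mathcal F}\Big|\bar\Delta(F|\hat P)-\mathbb E_t|H(t,F;\tilde S)|\Big|\le C_P\big(Z_1+\|\hat S-\tilde S\|\big)=O_P(n^{-1/2}). \tag{A.13}$$

If $F_*\in\mathcal F_*$, then $F_*(\tilde S-S)F_*^T$ is diagonal. Replacing $S$ by $\tilde S$ thus multiplies both terms of (2) by the same factor. Consequently
$$G(t,F)=H(t,F;\tilde S)-H(t,F;S)$$
vanishes on $\mathcal F_*$.

The mixed derivative $\partial_F\partial_AH$ is bounded by $C_P(1+\|t\|^4)$ when $F$ lies in the convex hull of $\mathcal F$, $A\succeq0$ and $\|A-S\|\le1$. Integrate it along the segment from $S$ to $\tilde S$ and along the segment from the nearest $F_*$ to $F$. On the event $\|\tilde S-S\|\le1$, this gives
$$\mathbb E_t|G(t,F)|\le C_P\|\tilde S-S\|\,d(F)\le C_P\|\tilde S-S\|\,\bar\Delta(F|P),$$
where the second inequality is Theorem 1(b).

Take $\eta_n=C_P\|\tilde S-S\|$. Let $r_n$ be the bound in (A.13) plus $2\cdot\mathbf 1\{\|\tilde S-S\|>1\}$, which is still $O_P(n^{-1/2})$. This proves the first assertion.

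For any $F\in\mathcal L$, the definition of $\hat F$ now gives
$$(1-\eta_n)\bar\Delta(\hat F|P)\le(1+\eta_n)\bar\Delta(F|P)+2r_n.$$
When $\eta_n\le1/2$, this yields the stated inequality for the score. Theorem 1(b) converts it into the inequality for $d$. ∎
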